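# Fixing Phantom Inventory under Arbitrary Demand and Adversarial Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shelf whose record wrongly shows stock stops selling until someone checks it. Farias, Li and Peng showed that low-rank demand across stores and products lets a retailer detect such shelves from one snapshot of sales, provided the anomalies are placed uniformly at random and follow a parametric law. We study the ongoing problem of fixing them. Failures persist until they are audited, and an adaptive adversary may choose them. The unknown demand matrix has rank at most $r$ at each instant and may otherwise change arbitrarily. The benchmark is the best guarantee available to a retailer who knows the whole demand path. We give polynomial-time audit policies whose long-run regret per shelf vanishes as the smaller matrix dimension $m$ grows. It is $O((r/m)^{1/4})$ in full generality, and $\tilde O(r^{3/4}/\sqrt m)$ when an unrelated demand matrix arrives each period. For random failures with unknown shelf-specific rates, and arbitrary demand bounded away from zero, the minimax regret is $\Theta(\sqrt{r/m})$.

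*Key words:* phantom inventory, inspection policies, quickest detection, low-rank matrices, online learning

## 1. Introduction

A product that the records show to be in stock has not sold at a certain store for three days. Either nobody wanted it or the shelf is empty. In the second case, known as *phantom inventory*, no replenishment is triggered, and sales are lost until an employee goes to look. A large retailer faces this question continually, at every store and for every product (SKU). Three responses suggest themselves.

1. Counting on a schedule: This needs no model, but it wastes visits on shelves that are selling and reaches busy empty shelves late.
2. Waiting for a suspicious silence: If the demand rate is known, one can audit when the expected demand since the last sale passes a threshold. When demand moves quickly, however, a shelf's own history cannot supply the rate.
3. Pooling across shelves: Farias, Li and Peng (2020) model the store-by-SKU demand matrix as low-rank. From one snapshot of sales they match the Bayes detector that knows the demand, up to a regret of $\tilde O(1/\sqrt m)$.

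**From Detecting to Fixing:** The theorem of Farias et al. assumes that anomalies strike independently, with a common probability and a parametric effect. They note that adversarial anomalies cannot be identified from noisy sales, and they leave open how to combine longitudinal and cross-sectional data.

Both limitations matter once a detector is used repeatedly. Missed anomalies persist, so next week's pattern is a product of this week's decisions. They accumulate where demand was underestimated, and there they depress sales further. The retailer's real question is whether a chain that knows neither its demand nor how its shelves fail can keep doing as well as one that knows its demand exactly.

**This Paper:** We show that it can, using the fact that an audit reports what it found.

1. **Vanishing regret with no model of failures.** Regret is measured per shelf and per unit time. We assume neither incoherence nor a bound on the condition number.

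   **Theorem 1 (Informal).** *Let an adaptive adversary choose the failures, and let demand have rank at most $r$ at each instant. A polynomial-time policy has long-run regret $O((r/m)^{1/4})$. If demand is constant within periods, with no relation between periods, this improves to $\tilde O(r^{3/4}/\sqrt m)$.*

2. **The exact price of arbitrary demand.** Under random failures we determine the optimal rate up to constants.

   **Theorem 2 and Proposition 2 (Informal).** *Let each shelf fail at random at its own unknown rate. Let demand be bounded away from zero, of rank at most $r$ at each instant, and otherwise arbitrary. The minimax long-run regret is $\Theta(\sqrt{r/m})$, and it is attained in polynomial time.*

3. **Control without an accurate forecast.** A demand matrix that changes arbitrarily fast cannot be estimated. We show that regret is bounded by a *linear* function of the forecast error, with coefficients that an audit reveals. It is enough to make the error harmless in that one direction.

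Section 2 states the model and results, Section 3 gives the algorithm, and Section 4 sketches the analysis. Complete proofs are in the appendices.

### 1.1. Related Literature

**Inventory Inaccuracies and Quickest Detection:** Inspection policies under a specified or fitted stochastic model are developed by Kök and Shang (2007), DeHoratius et al. (2008), Chuang (2018), Montoya and Gonzalez (2019) and Chen (2021). Chen proves that a threshold on consecutive zero-sales periods is optimal in his model. Lugosi et al. (2017) allow adversarial demand in a newsvendor problem where the stock is known.

Our benchmark is a repeated version of Lorden's (1971) criterion, for which the CUSUM rule is optimal (Moustakides 1986). El Karoui et al. (2017) treat point processes with a known, varying baseline intensity by counting delay in events, and we measure it in the same spirit. We know of no earlier policy that attains this benchmark for an unknown, arbitrarily varying baseline.

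The closest work is Farias et al. (2020); see Table 1. Their detector acts once and receives no feedback, so their theorem is not a special case of ours.

| | Demand over time | Anomalies | Regret |
|---|---|---|---|
| Farias et al. (2020) | one snapshot | uniform, parametric | $\tilde O(\mathrm{poly}(r)/\sqrt m)$ |
| Theorem 1(a) | arbitrary | adversarial | $O((r/m)^{1/4})$ |
| Theorem 1(b) | new matrix each period | adversarial | $\tilde O(r^{3/4}/\sqrt m)$ |
| Theorem 2, Proposition 2 | arbitrary, bounded below | random, unknown rates | $\Theta(\sqrt{r/m})$ |

*Table 1. The first row concerns one-shot detection. The others give long-run regret with persistent failures.*

**Online Learning and Matrix Estimation:** Choosing a forecast so that its error is harmless in a given direction goes back to Blackwell (1956). Biasing an estimate for the sake of control goes back to Kumar and Becker (1982). Lemma 3 is a variant of known bounds for online matrix prediction (Tsuda et al. 2005, Hazan et al. 2012, Foster et al. 2018), with constraints handled in the manner of Cutkosky and Orabona (2018). Our pilot estimate is a matrix Dantzig selector (Candès and Plan 2011). Testing a sampling pattern against the entrywise square of the error follows Heiman et al. (2014). The rate in Proposition 2 is that of max-norm constrained matrix estimation (Cai and Zhou 2016).

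**Notation:** We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms, and $\circ$ for the entrywise product. Let $\|A\|_{\infty\to1}=\max u^\top Av$ over sign vectors $u,v$. The matrix $E_x$ has a one in entry $x$ and zeros elsewhere. The constant $C$ may change from line to line. It depends only on the parameters $C_0,h_0,h_1,\ell,\alpha,\beta$ introduced below.

## 2. Model and Main Results

There are $N=nm$ *shelves* $x=(i,j)$, with $n\ge m$. Time runs over $[0,T)$, with $T\ge1$. Customers arrive at the shelves as independent Poisson processes with rates $M_x(t)$.

Each shelf is *up* or *down*, and starts up. A customer at an up shelf produces a sale, which the retailer sees. A customer at a down shelf is lost and is not seen. A *failure* turns an up shelf down. An *audit* reveals the state of a shelf and leaves it up. An audit of an up shelf is a *false alarm*. Sales and audits cut the history of a shelf into *spells*, the first of which begins at time 0.

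A policy decides on audits at time $t$ from its observations before $t$ and its own randomization. We require its expected number of audits to be finite under every bounded demand path. A failure at time $t$ takes effect after any sale or audit at $t$.

**Assumptions on $M$:** The path $M(\cdot)$ is deterministic, measurable and unknown. For a known $r$ with $1\le r\le m$ and every $t$,
$$M(t)\in[0,1]^{n\times m},\qquad \operatorname{rank}M(t)\le r.$$
The upper bound of one only fixes the unit of time.

**Assumptions on Failures:** We consider two cases, the second contained in the first.

- (Adversarial) Failures are chosen by an adversary who knows $M(\cdot)$, the policy and the entire past. It does not know future arrivals or the policy's future random choices.
- (Random) Each spell at shelf $x$ begins with a failure with an unknown probability $q_x$, independently of everything else. There are no other failures.

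### 2.1. The Cost Function

Let $U_x,S_x,F_x,K_x$ count the lost customers, sales, false alarms and failures at $x$. The cost of the shelf is $w_xU_x+c_xF_x$, with known weights $w_x,c_x\in[1/C_0,C_0]$.

A *clairvoyant* policy knows the whole path $M(\cdot)$. The *threshold-$h$ rule* is the clairvoyant policy that audits when the integral of $M_x$ over the current spell reaches $h$. In expectation it loses at most $h$ customers per failure and raises at most $1/(e^h-1)$ false alarms per sale. The excess of a policy over this guarantee is
$$R_x(h)=\mathbb E\Big[w_x\,(U_x-hK_x)+c_x\Big(F_x-\frac{S_x}{e^h-1}\Big)\Big].$$
No clairvoyant can promise more, apart from a term that does not grow with $T$.

**Proposition 1.** *Fix $h>0$, a shelf $x$, and a demand path of any rank.*

*(i) The threshold-$h$ rule has $R_x(h)\le0$ against every adversary.*

*(ii) Every policy, clairvoyant or not, has $R_x(h)\ge-c_x$ under random failures with*
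$$\frac{q_x}{1-q_x}=\frac{c_x}{w_x(e^h-1)}.\tag{1}$$

We compete with the best of these guarantees at each shelf separately. Fix $0<h_0\le h_1$ and define
$$\mathrm{Reg}=\frac1{NT}\sum_x\ \max_{h\in[h_0,h_1]}R_x(h).$$

Under (1), $R_x(h)$ is also a regret in the usual sense. Up to $O(1)$, it is the excess of a fixed positive combination of $\mathbb EU_x$ and $\mathbb EF_x$ over its minimum among all clairvoyant policies. This follows from Proposition 1 and identity (12) in Appendix D.

### 2.2. Our Main Results

All our policies use polynomial time per event. Their costliest steps are semidefinite programs and matrix exponentials, which we treat as computed exactly.

**Theorem 1.** *Let failures be adversarial.*

*(a) There is a policy such that, for every demand path,*
$$\mathrm{Reg}\le C\Big(\frac rm\Big)^{1/4}+\frac C{\sqrt T}.$$

*(b) Suppose $M$ is constant on each period $[kL,(k+1)L)$, where $L>0$ is known and $T$ is a multiple of $L$. There is a policy such that, for every such path,*
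$$\mathrm{Reg}\le C\,\frac{r^{3/4}\log(n(L+2))}{\sqrt{mL}}+\frac C{\sqrt T}.$$

**Theorem 2.** *Let failures be random, and suppose $M_x(t)\ge\ell$ for a known $\ell>0$. There is a policy such that, for all $(q_x)$ and every such demand path,*
$$\mathrm{Reg}\le C\sqrt{\frac rm}+\frac C{\sqrt T}.$$

**Proposition 2.** *Let all shelves have the same weights, fix $h\in[h_0,h_1]$, and let failures be random with $q_x$ given by (1). For every policy that does not know $M$, there is a demand path with entries in $[1/4,1]$ and rank at most $r$ such that*
$$\mathrm{Reg}\ \ge\ \frac1{NT}\sum_xR_x(h)\ \ge\ \frac1C\sqrt{\frac rm}-\frac CT .$$

Four comments follow.

1. The two kinds of data have separate roles. The term in $m$ is the cost of not knowing demand, and the cross-section reduces it. The term in $T$ is the cost of learning how failure-prone each shelf is, and the shelf's own history reduces it.
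2. Pooling is necessary. The proof of Proposition 2 uses a prior over paths. Take it with $n=m=r=1$ and give the same path to all shelves. Any policy that runs each shelf from its own data then has regret at least $1/C-C/T$, however large the chain.
3. Audit reports are necessary in Theorem 1. Compare zero demand and no failures with unit demand and a failure at the start of every spell. Neither produces a sale, so a policy that ignores the reports makes the same expected number $k$ of audits at $x$ in both. Its values of $R_x(h)$ are $c_xk$ and $w_x(T-h(k+1))$, and one of these is at least of order $T$.
4. The proofs of Theorems 1(a) and 2 use $m$ only through $m\le n$ and the ratio $N/n$. They therefore hold for any fixed assortment of $N\ge rn$ store–SKU pairs, with $N/n$ in place of $m$.

### 2.3. Anomalies That Only Slow Sales

Suppose a down shelf still serves each customer with some probability at most $\alpha<1$, which the adversary chooses from the past. Let $U_x$ and $S_x$ now count the customers who arrive while $x$ is down and up, respectively. We also let the policy audit at the moment of a sale.

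The clairvoyant CUSUM statistic rises at rate $M_x(t)$ and falls by $\beta=\log(1/\alpha)/(1-\alpha)$ at each sale, but not below zero. It triggers an audit at level $h$. For $\mu\in\{\alpha,1\}$ define $f_\mu$ by
$$f_\mu(0)=0,\qquad f_\mu'(a)=1+\mu\big[f_\mu(a)-f_\mu((a-\beta)_+)\big].$$
Then $f_\alpha(h)$ is the rule's worst-case mean delay and $f_1(h)$ is its mean run length to a false alarm, both counted in customers.

**Theorem 3.** *Let $h_0=h_1=h$. Both parts of Theorem 1 hold in this model, with*
$$R_x(h)=\mathbb E\big[w_x(U_x-f_\alpha(h)K_x)+c_x(F_x-S_x/f_1(h))\big].$$

## 3. Our Steered-Clock Algorithm

### 3.1. Preliminaries: The Cost of a Wrong Clock

A *clock policy* chooses a speed matrix $\hat M(t)\in[0,2]^{n\times m}$ from its observations before $t$. It also chooses a threshold $h_\sigma$ at the start of each spell $\sigma$. The clock $a_x(t)$ is the integral of $\hat M_x$ over the current spell, and the shelf is audited when the clock reaches $h_\sigma$. The policy may make further audits, which we call *probes*. Let $P_x$ count them, and put $P=\sum_xP_x$.

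For a spell $\sigma$ at shelf $x$, let $\rho_\sigma=c_x/(e^{h_\sigma}-1)$ and
$$b_\sigma(h)=w_xh\,\mathbf 1\{\sigma\text{ contains a failure}\}+\frac{c_x}{e^h-1}\,\mathbf 1\{\sigma\text{ ends in a sale}\}.$$
Thus $R_x(h)=\mathbb E[w_xU_x+c_xF_x-\sum_\sigma b_\sigma(h)]$. The analysis turns on the matrix $g(t)$ with entries
$$g_x(t)=\begin{cases}\rho_\sigma e^{a_x(t)}&\text{if $x$ is up},\\-w_x&\text{if $x$ is down},\end{cases}$$
where $\sigma$ is the current spell. An audit at time $t$ reveals $g_x(t-)$. For thresholds in $[h_0,h_1]$ we have $|g_x|\le G$ for a constant $G$.

**Lemma 1.** *For every clock policy, adversary and shelf,*
$$\mathbb E\Big[w_xU_x+c_xF_x-\sum_\sigma b_\sigma(h_\sigma)\Big]\le\mathbb E\int_0^Tg_x(\hat M_x-M_x)\,dt+c_x\mathbb EP_x .$$

*Proof.* Let $\Phi=\rho_\sigma(e^{a_x}-1)$ when the shelf is up, and $\Phi=w_x(h_\sigma-a_x)$ when it is down. This potential is nonnegative and starts at zero. Follow the running value of
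$$w_xU_x+c_xF_x-\sum_\sigma b_\sigma(h_\sigma)+\Phi .$$
Between events it changes at rate $g_x\hat M_x$. Its jumps are as follows.

- At a sale it changes by $-\rho_\sigma-\rho_\sigma(e^{a_x}-1)=-g_x(t-)$.
- At a lost customer it changes by $w_x=-g_x(t-)$.
- At a failure it changes by $-w_xa_x-\rho_\sigma(e^{a_x}-1)\le0$.
- At a threshold audit it does not change, because $\Phi=c_x$ if the shelf is up and $\Phi=0$ if it is down.
- At a probe it increases by at most $c_x$.

Every customer therefore contributes $-g_x(t-)$. Customers arrive at rate $M_x$, so taking expectations proves the lemma. ∎

Taking $\hat M=M$, $h_\sigma=h$ and no probes gives Proposition 1(i).

### 3.2. Algorithm Overview

> **Algorithm 1 (Steered clocks).**
> 1. Maintain the speed matrix $\hat M(t)$ by one of the rules in Section 3.3.
> 2. Audit a shelf when its clock reaches its threshold, or when the rule calls for a probe.
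> 3. When the $k$th spell $\sigma$ of a shelf ends, reset its clock. Take as its next threshold the projection of $h_\sigma-k^{-1/2}b_\sigma'(h_\sigma)$ onto $[h_0,h_1]$. The first threshold is $h_0$.

The function $b_\sigma$ is convex, is $C$-Lipschitz on $[h_0,h_1]$, and is known when $\sigma$ ends. Step 3 is online gradient descent. Over any $k$ spells it gives $\sum_\sigma b_\sigma(h_\sigma)\le\min_h\sum_\sigma b_\sigma(h)+C\sqrt k$ (Zinkevich 2003, Theorem 1). A shelf has at most $1+S_x+2T/h_0+P_x$ spells. Lemma 1 and Jensen's inequality then yield
$$NT\cdot\mathrm{Reg}\le\mathbb E\int_0^T\langle g(t),\hat M(t)-M(t)\rangle\,dt+C\,\mathbb EP+CN\sqrt T.\tag{2}$$

If $g(t)$ were known, we could minimize $\langle g(t),\cdot\rangle$ over a set containing $M(t)$. The integrand would then be nonpositive, whatever the demand. The set we use is
$$\mathcal K=\{Z\in[0,1]^{n\times m}:\gamma_2(Z)\le\sqrt r\}.$$
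Here the norm $\gamma_2(Z)$ is the least value of $\max_i|u_i|\max_j|v_j|$ over factorizations $Z_{ij}=\langle u_i,v_j\rangle$. The set $\mathcal K$ is convex and has a semidefinite description. It contains every $M(t)$, because $\gamma_2(Z)\le\sqrt{\operatorname{rank}Z}\,\max_x|Z_x|$ (Linial et al. 2007).

### 3.3. Algorithm Details

**Speeds for Theorem 1(a): Probe and Minimize.** Let $\eta=(r/m)^{1/4}$ and $p=\eta^2$. At each time $t_k=k\eta$, probe every shelf independently with probability $p$. Put $\hat g_x=g_x(t_k-)/p$ at the probed shelves and $\hat g_x=0$ elsewhere. Until $t_{k+1}$, let $\hat M$ be a minimizer of $\langle\hat g,\cdot\rangle$ over $\mathcal K$.

**Speeds for Theorem 1(b): A Pilot and a Correction.** Let
$$\iota=36\log(n(L+2)),\qquad\lambda=\min\{1,\ r^{3/4}\iota/\sqrt{mL}\}.$$
Probe the shelves at the points of independent Poisson processes of rate $\lambda$. *Mark* each sale independently with probability $\lambda$. Divide each period into epochs $j=0,1,\dots$, where epoch $j$ lasts for $N_j=2^j\lceil n\iota\rceil$ probes or until the period ends. Put $\kappa_j=2N_j/m$ and $\zeta_j=\sqrt{\kappa_j\iota}$.

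In epoch $j$, let the matrix $A_j$ count probes, let $B_j$ count the probes that found the shelf up, and let $X_j$ count marked sales. The *pilot* estimates are $Y_0=0$ and
$$Y_{j+1}\in\arg\min\{\|Y\|_*:\ Y\in\mathcal K,\ \|X_j-B_j\circ Y\|\le\zeta_j\},\tag{3}$$
with $Y_{j+1}=0$ if the program is infeasible.

Suppose the $s$th probe of epoch $j$ visits $x_s$ and reveals the value $g_s$ of $g_{x_s}$. Between probes $s-1$ and $s$ we use the speeds $\hat M_s$, obtained by clipping the entries of $Y_j+V_s$ to $[0,2]$. The *correction* $V_s$ is twice the upper right $n\times m$ block of
$$\Xi_s=\frac\theta{n+m}\exp\Big(-\sum_{u<s}(\theta H_u+\theta^2H_u^2)\Big),\qquad H_u=\tilde g_u\begin{pmatrix}0&E_{x_u}\\E_{x_u}^\top&0\end{pmatrix},\qquad\theta=\frac1{2G}\sqrt{\frac\iota{\kappa_j}} .$$
Here $\tilde g_u=g_u$ if $g_u\cdot(Y_j+V_u-\hat M_u)_{x_u}\ge0$, and $\tilde g_u=0$ otherwise.

**Speeds for Theorem 2: No Probes.** Let $s_\sigma$ be the starting time of spell $\sigma$ at shelf $x$, and let $\xi_\sigma\in\{0,1\}$ indicate that it began with a failure. Let $a_\sigma(t)=\int_{s_\sigma}^t\hat M_x$, which keeps running after the spell ends.

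Define $\psi_\sigma(a)=w_x+\rho_\sigma e^a$ on $[0,h_\sigma]$. Extend it continuously so that it is constant for $a\le0$, linear on $[h_\sigma,h_\sigma+1]$, and zero afterwards. It is bounded by $C$ and is $C$-Lipschitz.

Speeds will be at least $\ell$, so every spell is shorter than $W=(h_1+1)/\ell$. Let $\hat q_x(t)$ be the mean of $\xi_\sigma$ over the first $\lfloor t/W\rfloor$ spells at $x$, or zero if $t<W$. With $\sigma_0$ the current spell, set
$$\hat g_x(t)=\rho_{\sigma_0}e^{a_x(t)}+\sum_{\sigma:\,a_\sigma(t)\ge h_\sigma}\xi_\sigma\psi_\sigma(a_\sigma(t))-\hat q_x(t)\sum_\sigma\psi_\sigma(a_\sigma(t)).\tag{4}$$
The sums run over the spells at $x$ begun by time $t$. Every $\xi_\sigma$ used here belongs to a finished spell, so it has been observed. Let $\eta=1/m$. From $t_k=k\eta$ until $t_{k+1}$, let $\hat M$ minimize $\langle\hat g(t_k),\cdot\rangle$ over $\mathcal K\cap[\ell,1]^{n\times m}$.

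## 4. Proof Sketches

**Theorem 1(a).** Only the inner products of $g$ with members of $\mathcal K$ matter. Probing a fraction $p$ of the shelves estimates all of them to within $\sqrt{r/(pm)}$ per shelf. The matrix $g$ changes slowly even when demand does not, so the estimate can be used for time $\eta$ at a cost of order $\eta$.

**Theorem 1(b).** The regret of the correction is the product of the pilot's error and the sampling error in $g$. Each is about $(\lambda m)^{-1/2}$, so balancing against the cost $\lambda$ of probing gives $m^{-1/2}$. The difficulty is that the pilot learns only from up shelves, and the adversary chooses those. But if the pilot's error is concentrated on down shelves, then running those clocks faster is profitable, and the correction has already collected that profit. The profit in one epoch pays for the pilot's error in the next.

**Theorem 2.** The error in (4) is a sum of centered coin flips. Its weights depend on later decisions, and hence on the coins themselves. That dependence passes through a single matrix in $\mathcal K$, so a uniform bound over $\mathcal K$ removes it.

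**Proposition 2.** Rapid switching among rank-$r$ matrices imitates a perturbation of size $(r/m)^{1/4}$ that has too many degrees of freedom to be learned. The cost of mistiming an audit is quadratic in the error.

## 5. Conclusion

Low rank at each instant is enough for a large chain to attain the guarantee of a retailer who knows its demand, with no model of how demand moves or how shelves fail. Two questions remain open.

- **Optimal rates under adversarial failures.** Theorem 2 is tight, but we have not shown that either part of Theorem 1 is. In the setting of part (a), the minimax regret lies between the orders $(r/m)^{1/2}$ and $(r/m)^{1/4}$.
- **Practical performance.** We have not optimized constants or run experiments. Routing costs and substitution between SKUs are outside the model.

## References

Blackwell D (1956) An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.

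Cai TT, Zhou W-X (2016) Matrix completion via max-norm constrained optimization. *Electron. J. Statist.* 10.

Candès EJ, Plan Y (2011) Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57.

Chen L (2021) Fixing phantom stockouts: Optimal data-driven shelf inspection policies. *Production Oper. Management* 30.

Chuang HH-C (2018) Fixing shelf out-of-stock with signals in point-of-sale data. *Eur. J. Oper. Res.* 270.

Cutkosky A, Orabona F (2018) Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.

DeHoratius N, Mersereau AJ, Schrage L (2008) Retail inventory management when records are inaccurate. *Manufacturing Service Oper. Management* 10.

El Karoui N, Loisel S, Salhi Y (2017) Minimax optimality in robust detection of a disorder time in doubly-stochastic Poisson processes. *Ann. Appl. Probab.* 27.

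Farias VF, Li AA, Peng T (2020) Fixing inventory inaccuracies at scale. arXiv:2006.13126.

Foster DJ, Rakhlin A, Sridharan K (2018) Online learning: Sufficient statistics and the Burkholder method. *COLT*.

Hazan E, Kale S, Shalev-Shwartz S (2012) Near-optimal algorithms for online matrix prediction. *COLT*.

Heiman E, Schechtman G, Shraibman A (2014) Deterministic algorithms for matrix completion. *Random Structures Algorithms* 45.

Kök AG, Shang KH (2007) Inspection and replenishment policies for systems with inventory record inaccuracy. *Manufacturing Service Oper. Management* 9.

Kumar PR, Becker A (1982) A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automat. Control* 27.

Linial N, Mendelson S, Schechtman G, Shraibman A (2007) Complexity measures of sign matrices. *Combinatorica* 27.

Lorden G (1971) Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42.

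Lugosi G, Markakis MG, Neu G (2017) On the hardness of inventory management with censored demand data. arXiv:1710.05739.

Montoya R, Gonzalez C (2019) A hidden Markov model to detect on-shelf out-of-stocks using point-of-sale data. *Manufacturing Service Oper. Management* 21.

Moustakides GV (1986) Optimal stopping times for detecting changes in distributions. *Ann. Statist.* 14.

Tropp JA (2011) Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.

Tsuda K, Rätsch G, Warmuth MK (2005) Matrix exponentiated gradient updates for on-line learning and Bregman projection. *J. Mach. Learn. Res.* 6.

Vershynin R (2018) *High-Dimensional Probability* (Cambridge University Press).

Zinkevich M (2003) Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A. Speeds Chosen on a Grid and Proof of Theorem 1(a)

Write $\|A\|_{\mathcal K}=\sup_{Z\in\mathcal K}|\langle A,Z\rangle|$. Grothendieck's inequality states that $|\langle A,Z\rangle|\le2\gamma_2(Z)\|A\|_{\infty\to1}$. Hence
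$$\|A\|_{\mathcal K}\le2\sqrt r\,\|A\|_{\infty\to1}.\tag{5}$$

**Lemma 2.** *Let $\eta\le1$ and $t_k=k\eta$. Suppose that on $(t_k,t_{k+1}]$ the speed matrix minimizes $\langle\hat g^k,\cdot\rangle$ over a subset of $\mathcal K$ containing every $M(t)$. Let $g^k$ be $g(t_k-)$ or $g(t_k)$. Then*
$$\mathrm{Reg}\le\frac{2\eta}{NT}\sum_{k:\,t_k<T}\mathbb E\|\hat g^k-g^k\|_{\mathcal K}+C\Big(\eta+\frac{\mathbb EP}{NT}+\frac1{\sqrt T}\Big).$$

*Proof.* For $t\in(t_k,t_{k+1})$ we have $\langle\hat g^k,\hat M(t)-M(t)\rangle\le0$. Therefore
$$\langle g(t),\hat M(t)-M(t)\rangle\le2\|\hat g^k-g^k\|_{\mathcal K}+\sum_x|g_x(t)-g^k_x| .$$
If $x$ has no sale, audit or failure in $[t_k,t_{k+1})$, its summand is at most $C\eta$. Otherwise it is at most $2G$.

A shelf has at most $T$ sales in expectation and at most $T/h_0+P_x$ audits. It has at most one more failure than audits. Each such event affects one grid interval. The last sum thus has expected time integral at most $C\eta(NT+\mathbb EP)$. Now apply (2). ∎

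*Proof of Theorem 1(a).* Take $g^k=g(t_k-)$ and condition on the history before $t_k$. For fixed sign vectors $u,v$, the quantity $u^\top(\hat g^k-g^k)v$ is a sum of independent centered variables. They are bounded by $G/p$ and have total variance at most $G^2N/p$. Bernstein's inequality and a union bound over at most $4^n$ pairs $(u,v)$ give
$$\mathbb E\|\hat g^k-g^k\|_{\infty\to1}\le C\big(\sqrt{Nn/p}+n/p\big)\le CN/\sqrt{pm},$$
where we used $pm=\sqrt{rm}\ge1$. By (5),
$$\mathbb E\|\hat g^k-g^k\|_{\mathcal K}\le CN\sqrt{r/(pm)}=CN\eta .$$
There are at most $2T/\eta$ grid times, so $\mathbb EP\le2\eta NT$. Lemma 2 completes the proof. ∎

## Appendix B. Proof of Theorem 1(b)

Fix a period, condition on the history before it, and write $M$ for its demand matrix. Let
$$\mathcal R_j=\sum_sg_s\,(\hat M_s-M)_{x_s},$$
summed over the probes of epoch $j$. Probes arrive at rate $\lambda$ at each shelf, independently of the past. Hence
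$$\mathbb E\int_{\text{period}}\langle g,\hat M-M\rangle\,dt=\lambda^{-1}\,\mathbb E\sum_j\mathcal R_j.\tag{6}$$
We show that $\mathbb E\sum_j\mathcal R_j\le Cr^{3/2}n\iota^2$.

### B.1. The Correction

**Lemma 3.** *Suppose $\log\kappa_j\le C\iota$, and no row or column is probed more than $\kappa_j$ times in epoch $j$. Then, simultaneously for all $Z\in[0,2]^{n\times m}$,*
$$\sum_sg_s(\hat M_s-Z)_{x_s}\le1+C\zeta_j\|Z-Y_j\|_* .$$

*Proof.* We first check that
$$g_s(\hat M_s-Z)_{x_s}\le\tilde g_s(Y_j+V_s-Z)_{x_s}.$$
If $g_s\cdot(Y_j+V_s-\hat M_s)_{x_s}\ge0$, this is immediate. Otherwise the entry was clipped to $2$ with $g_s<0$, or to $0$ with $g_s>0$. In both cases the left side is nonpositive and the right side is zero.

Since $\kappa_j\ge\iota$, we have $\|\theta H_s\|\le1/2$. Also $e^{-y-y^2}\le1-y$ for $|y|\le1/2$. The Golden–Thompson inequality, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A$ and $B$, gives
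$$\operatorname{tr}\Xi_{s+1}\le\operatorname{tr}\big(\Xi_s(I-\theta H_s)\big)=\operatorname{tr}\Xi_s-\theta\tilde g_s(V_s)_{x_s}.$$

Let $z=\|\sum_s\tilde g_sE_{x_s}\|$, which is the largest eigenvalue of $-\sum_sH_s$. The matrix $\theta^2\sum_sH_s^2$ is diagonal, with entries at most $\theta^2G^2\kappa_j=\iota/4$. The final trace is therefore at least $\theta e^{\theta z-\iota/4}/(2n)$, while $\operatorname{tr}\Xi_1=\theta$.

Put $d=\|Z-Y_j\|_*$, so that $d\le2n^2$. Telescoping and then maximizing over $z\ge0$ gives
$$\sum_s\tilde g_s(Y_j+V_s-Z)_{x_s}\le1+dz-\frac{e^{\theta z-\iota/4}}{2n}\le1+\frac d\theta\log_+\frac{2nd\,e^{\iota/4}}\theta .$$
The logarithm is at most $C\iota$, and $\iota/\theta=2G\zeta_j$. ∎

### B.2. A Good Event

Let $\nu=n(L+2)$.

**Lemma 4.** *With probability at least $1-C\nu^{-4}$, the period has at most $\nu^6$ probes, the hypotheses of Lemma 3 hold in every epoch, and every completed epoch satisfies*
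$$\Big\|A_j-\frac{N_j}N\mathbf 1\mathbf 1^\top\Big\|\le\zeta_j,\qquad\|X_j-B_j\circ M\|\le\zeta_j.\tag{7}$$

*Proof.* We use Corollary 1.3 of Tropp (2011). Consider an $n\times m$ matrix martingale started at zero, with increments $D_k$ of norm at most $2$. Suppose $\sum_k\mathbb E_{k-1}D_kD_k^\top$ and $\sum_k\mathbb E_{k-1}D_k^\top D_k$ have norm at most $v$. Then the martingale's norm ever reaches $\zeta$ with probability at most $(n+m)\exp(-\zeta^2/(2v+4\zeta/3))$. For $v=3N_j/m$ and $\zeta=\zeta_j\le\kappa_j$, this is at most $2ne^{-\iota/5}$.

The expected number of probes is at most $NL\le\nu^2$, so it exceeds $\nu^6$ with probability at most $\nu^{-4}$. It therefore suffices to treat the epochs $j\le1+6\log_2\nu$. These have $\log\kappa_j\le C\iota$.

The probed shelves are independent and uniform. By the Chernoff bound, some row or column appears more than $\kappa_j$ times among $N_j$ of them with probability at most $2ne^{-\iota/3}$. The first bound in (7) follows by applying Tropp's inequality to the increments $E_{x_s}-N^{-1}\mathbf 1\mathbf 1^\top$.

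For the second bound, regard every customer, served or not, as marked with probability $\lambda$. Add independent dummy points at rate $\lambda(1-M_x)$ at each shelf $x$. Call the probes, marked customers and dummy points *ticks*. Given everything before a tick, its shelf $x$ is uniform. Given also $x$, it is a probe with probability $1/2$ and a marked customer with probability $M_x/2$. The tick adds
$$\mathbf 1\{x\text{ is up just before the tick}\}\,\big(\mathbf 1\{\text{marked customer}\}-M_x\mathbf 1\{\text{probe}\}\big)E_x$$
to $X_j-B_j\circ M$.

Whatever the adversary has done, this increment has conditional mean zero and norm at most one. Both of its conditional second moments have norm at most $1/m$. By Hoeffding's inequality, the epoch contains more than $3N_j$ ticks with probability at most $e^{-N_j/6}$. Apply Tropp's inequality to the first $3N_j$ ticks.

Each epoch thus fails with probability at most $Cne^{-\iota/6}\le C\nu^{-5}$. A union bound completes the proof. ∎

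### B.3. Paying for a Bad Pilot

Let $\Delta_j=Y_j-M$, $d_j=\|\Delta_j\|_F$ and $w_0=\min_xw_x$.

**Lemma 5.** *On the event of Lemma 4, every epoch has $\mathcal R_j\le1+C\zeta_j\sqrt r\,d_j$. Every completed epoch also has*
$$\mathcal R_j\le1+C\zeta_j\sqrt r\,(d_j+d_{j+1})-\frac{w_0N_j}{N\sqrt r}\,d_{j+1}^2 .$$

*Proof.* By (7), $M$ is feasible in (3). Hence $\|Y_j\|_*\le\|M\|_*$ for every $j$, including $j=0$. Project the columns and rows of $\Delta_j$ orthogonally to the column and row spaces of $M$, and call the result $\Delta''$. Let $\Delta'=\Delta_j-\Delta''$. Then $\operatorname{rank}\Delta'\le2r$, $\|\Delta'\|_F\le d_j$, and
$$\|M\|_*\ge\|M+\Delta_j\|_*\ge\|M\|_*+\|\Delta''\|_*-\|\Delta'\|_* .$$
It follows that
$$\|\Delta_j\|_*\le2\|\Delta'\|_*\le3\sqrt r\,d_j.\tag{8}$$
Lemma 3 with $Z=M$ now gives the first claim.

For the second claim, write $\Delta=\Delta_{j+1}$ and $d=d_{j+1}$, and let
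$$D=(\Delta\circ\Delta)/\sqrt r .$$
The entries of $D$ lie in $[0,1]$.

For any matrices $Z$ and $A$ we have $\|Z\circ A\|_*\le\gamma_2(Z)\|A\|_*$. Indeed, if $Z=UV^\top$, then $Z\circ ab^\top=(\operatorname{diag}(a)U)(\operatorname{diag}(b)V)^\top$. The nuclear norm of this product is at most the product of the Frobenius norms of its factors. Summing over a singular value decomposition of $A$ gives the inequality. Since $\gamma_2(\Delta)\le2\sqrt r$, (8) yields $\|D\|_*\le6\sqrt r\,d$.

Both $M$ and $Y_{j+1}$ are feasible in (3), so $\|B_j\circ\Delta\|\le2\zeta_j$. Together with (7) and (8), this gives
$$\langle B_j,D\rangle\le\langle B_j\circ\Delta,\Delta\rangle\le6\zeta_j\sqrt r\,d,\qquad\langle A_j,D\rangle\ge\frac{N_jd^2}{N\sqrt r}-6\zeta_j\sqrt r\,d .$$
Every probe satisfies $g_s\le2G\,\mathbf 1\{\text{the shelf was up}\}-w_0$. As $D$ is nonnegative,
$$\sum_sg_sD_{x_s}\le2G\langle B_j,D\rangle-w_0\langle A_j,D\rangle\le C\zeta_j\sqrt r\,d-\frac{w_0N_jd^2}{N\sqrt r}.\tag{9}$$

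Lemma 3 holds for all $Z$ at once. We may therefore take $Z=M+D$, although $D$ depends on the whole epoch. This gives
$$\mathcal R_j\le1+C\zeta_j(\|\Delta_j\|_*+\|D\|_*)+\sum_sg_sD_{x_s},$$
and (8) and (9) complete the proof. ∎

*Proof of Theorem 1(b).* Work on the event of Lemma 4. Let $J\le C\iota$ index the last, unfinished epoch. Sum Lemma 5 over the epochs and use $\zeta_{j+1}=\sqrt2\,\zeta_j$:
$$\sum_{j\le J}\mathcal R_j\le J+1+C\zeta_0\sqrt r\,d_0+\sum_{j<J}\Big(C\zeta_j\sqrt r\,d_{j+1}-\frac{w_0N_j}{N\sqrt r}d_{j+1}^2\Big).$$
Maximizing over $d_{j+1}$ bounds each bracket by $Cr^{3/2}\zeta_j^2N/N_j\le Cr^{3/2}n\iota$. Since $d_0\le\sqrt N$, we have $\zeta_0d_0\le Cn\iota$. The total is at most $Cr^{3/2}n\iota^2$.

Off the event, each probe contributes at most $2G$. The number of probes has second moment at most $2\nu^4$. By Cauchy–Schwarz, the complement of the event contributes at most $C$ in expectation.

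Summing (6) over periods and applying (2) gives
$$\mathrm{Reg}\le C\Big(\frac{r^{3/2}\iota^2}{\lambda mL}+\lambda+\frac1{\sqrt T}\Big).$$
This is the claim when $\lambda<1$. When $\lambda=1$, the claim follows from the bound $\mathrm{Reg}\le C$, which (2) gives directly. ∎

## Appendix C. Proof of Theorem 2

Fix a grid time $t$, and let $g(t)$ be the value after all events at $t$. There are no probes, so a spell with $\xi_\sigma=1$ ends exactly when $a_\sigma$ reaches $h_\sigma$. Hence
$$g_x(t)=\rho_{\sigma_0}e^{a_x(t)}-\sum_{\sigma:\,a_\sigma(t)<h_\sigma}\xi_\sigma\psi_\sigma(a_\sigma(t)).$$
Subtracting this from (4) gives
$$\hat g_x(t)-g_x(t)=\sum_\sigma(\xi_\sigma-q_x)\psi_\sigma(a_\sigma(t))+(q_x-\hat q_x(t))\sum_\sigma\psi_\sigma(a_\sigma(t)).\tag{10}$$
Call the two matrices on the right $D^{(1)}$ and $D^{(2)}$.

Let $t'=(t-W)_+$. A spell begun before $t'$ has $a_\sigma(t)\ge h_1+1$ and contributes nothing. Consecutive audits of a shelf are at least $h_0$ apart. The number of spells begun at $x$ during $[t',t]$ is therefore at most
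$$k_x=2+W/h_0+\#\{\text{customers at $x$ during }[t',t]\},$$
and $\mathbb Ek_x^2\le C$.

**The Second Term.** The estimate $\hat q_x(t)$ averages $\lfloor t/W\rfloor$ independent coins, so $\mathbb E(\hat q_x(t)-q_x)^2\le C/(1+t)$. By Cauchy–Schwarz,
$$\mathbb E\|D^{(2)}\|_{\mathcal K}\le\sum_x\mathbb E|D^{(2)}_x|\le CN/\sqrt{1+t}.$$

**The First Term.** Condition on all customer arrivals. This fixes the $k_x$ and leaves the coins independent. For a spell begun in $[t',t]$ at shelf $x=x(\sigma)$, let $y_\sigma=\int_{t'}^{s_\sigma}\hat M_x$. For $\Gamma,Z\in\mathcal K$ define
$$Q(\Gamma,Z)=\sum_{\sigma:\,s_\sigma\in[t',t]}(\xi_\sigma-q_x)\,\psi_\sigma(W\Gamma_x-y_\sigma)\,Z_x .$$
The random matrix $\Gamma^*=W^{-1}\int_{t'}^t\hat M$ lies in $\mathcal K$, because $\mathcal K$ is convex and contains zero. It satisfies $a_\sigma(t)=W\Gamma^*_x-y_\sigma$. Therefore $\|D^{(1)}\|_{\mathcal K}\le\sup_{\Gamma,Z}|Q(\Gamma,Z)|$.

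Order the spells of all shelves by starting time, breaking ties in a fixed way. The shelf, starting time, threshold and offset $y_\sigma$ of each spell are determined by the earlier coins. For fixed $(\Gamma,Z)$, the sum $Q(\Gamma,Z)$ is thus a sum of martingale differences.

In $Q(\Gamma,Z)-Q(\Gamma',Z')$, the squared coefficients of the centered coins sum to at most
$$C\sum_xk_x\big[(\Gamma_x-\Gamma_x')^2+(Z_x-Z_x')^2\big].$$
This bound is deterministic given the arrivals. Applying Hoeffding's lemma to each coin in turn shows that the increment is sub-Gaussian with this variance proxy.

We now use Talagrand's comparison inequality (Vershynin 2018, Section 8.6). It states that if a centered process has increments whose sub-Gaussian norms are bounded by the $L^2$ increments of a centered Gaussian process, then its expected supremum is at most a universal constant times that of the Gaussian process. We compare with a constant multiple of
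$$\sum_x\sqrt{k_x}\,(\omega_x\Gamma_x+\omega'_xZ_x),$$
where the $\omega_x,\omega'_x$ are independent standard normals. By (5) and the Gaussian maximal inequality over at most $4^n$ pairs of sign vectors, its expected supremum is at most $C\sqrt{rn\sum_xk_x}$.

Apply the comparison to $Q$ and to $-Q$. Both suprema are nonnegative, since $Q(\Gamma,0)=0$. Averaging over the arrivals gives
$$\mathbb E\|D^{(1)}\|_{\mathcal K}\le C\sqrt{rnN}=CN\sqrt{r/m}.$$

By (10), $\mathbb E\|\hat g(t)-g(t)\|_{\mathcal K}\le CN\big(\sqrt{r/m}+(1+t)^{-1/2}\big)$. Lemma 2 with $\eta=1/m$ and $P=0$ proves the theorem. ∎

## Appendix D. Proofs of Propositions 1(ii) and 2

We drop the subscript $x$ and put $\rho=c/(e^h-1)$, so that (1) reads $qw=(1-q)\rho$. Let $\Lambda_\sigma$ be the integral of $M_x$ over spell $\sigma$. Define
$$\varphi(y)=e^{-y}-1+y\ \ge\ \min\{y^2,1\}/3 .$$

### D.1. Proof of Proposition 1(ii)

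Close the last spell with an audit at time $T$. This raises $R_x(h)$ by at most $c$.

Condition on the history at the start of a spell, before its coin is tossed. Let $\tau$ be the integrated demand until the next audit of $x$, in the run where $x$ makes no sale in the meantime. The variable $\tau$ is determined by the past, the policy's randomization, and the customers and coins of the other shelves. It is therefore independent of $\xi_\sigma$ and of the later customers at $x$.

Given $\tau$, a spell with $\xi_\sigma=1$ has $\Lambda_\sigma=\tau$ and contributes $w(\tau-h)$ to $R_x(h)$ in expectation. A spell with $\xi_\sigma=0$ contributes
$$ce^{-\tau}-\rho(1-e^{-\tau})=\rho(e^{h-\tau}-1).$$
The mean contribution is $qw\,\varphi(\tau-h)$, which equals $w\,\mathbb E[\xi_\sigma\varphi(\Lambda_\sigma-h)\mid\tau]$. The expected number of spells is finite, so we may sum over spells:
$$R_x(h)\ge w\,\mathbb E\sum_{\sigma:\,\xi_\sigma=1}\varphi(\Lambda_\sigma-h)-c.\tag{11}$$
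Since $\varphi\ge0$, this proves the claim. ∎

The number of spells is $K+S+F$ or $K+S+F+1$. By Wald's identity, $w\mathbb EK$ lies between $\rho\,\mathbb E(S+F)$ and $\rho\,\mathbb E(S+F+1)$. As $\mathbb E(S+U)=\int_0^TM_x$, we obtain
$$R_x(h)=(w+\rho+\rho h)\,\mathbb EU+(c-\rho h)\,\mathbb EF-\rho(1+h)\int_0^TM_x\,dt+O(1).\tag{12}$$
Here $c-\rho h=\rho(e^h-1-h)>0$. This is the identity used in Section 2.1.

### D.2. Proof of Proposition 2

**Step 1: A High-Rank Prior.** Cut time into blocks of length $\tau_0=56(h+1)$. Let $k$ be the least odd integer with $k\ge C_1\sqrt{m/r}$, where $C_1$ is a large constant. Divide the columns into $r$ *bands* of $k$ *groups* each, with at most $\lceil m/(rk)\rceil$ columns per group. Groups may be empty. Let
$$\delta=\frac1{32}\,2^{1-k}\binom{k-1}{(k-1)/2}\asymp k^{-1/2}.$$
For each block, row and group, draw an independent uniform sign $\varepsilon$. Give the corresponding shelves demand $1/2+\delta\varepsilon$ during that block.

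Flipping one sign changes the law of the arrivals by a Kullback–Leibler divergence of at most
$$C\tau_0\delta^2\lceil m/(rk)\rceil\le C\big(m/(rk^2)+1/k\big)\le C/C_1 .$$
The whole trajectory is a function of the arrivals, the coins and the policy's randomization. By Pinsker's inequality, we may fix $C_1$ so that a flip changes its law by at most $q/4$ in total variation. With this choice, $\delta^2\ge C^{-1}\sqrt{r/m}$.

**Step 2: Regret under the Prior.** Fix a shelf and a complete block $I$. Let $\mathcal E$ be the event that a spell with $\xi_\sigma=1$ meets the middle third of $I$.

We claim that $\mathbb P(\mathcal E)\ge q/2$ for all values of the signs. If the shelf is down when the middle third begins, then $\mathcal E$ holds. Otherwise a customer arrives during that third with probability at least $1/2$. In that case a new spell begins there, and the first such spell has a fresh coin.

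On $\mathcal E$, take the first spell $\sigma$ that witnesses it. Put $\chi_I=\min\{1,\varphi(\Lambda_\sigma-h)\}$ if $\sigma\subset I$, and $\chi_I=1$ otherwise. Off $\mathcal E$, put $\chi_I=0$. Then
$$\sum_{\sigma:\,\xi_\sigma=1}\varphi(\Lambda_\sigma-h)\ge\sum_I\chi_I.\tag{13}$$
Indeed, a spell contained in one block is used at most once. Any other spell that is used has length $y\ge\tau_0/3$ and meets at most $y/\tau_0+2\le7y/\tau_0$ blocks. Demand is at least $1/4$, so such a spell has
$$\varphi(\Lambda_\sigma-h)\ge y/4-h-1\ge y/8\ge7y/\tau_0 .$$

The variable $\chi_I$ is a function of the trajectory and of the one sign that governs this shelf during $I$. Write $\chi^+$ and $\chi^-$ for its two versions. If $\sigma\subset I$ has length $y$, then $\Lambda_\sigma-h=(1/2\pm\delta)y-h$. When $y\ge h$, these two numbers differ by at least $2\delta h$. When $y<h$, the smaller is at most $-h/2$. Hence $\chi^++\chi^-\ge\delta^2/C$ on $\mathcal E$.

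Fix all other signs, and let $\mathbb P_\pm$ be the two laws of the trajectory. Then
$$\mathbb E_+\chi^++\mathbb E_-\chi^-\ge\frac{\delta^2}C\big(\mathbb P_+(\mathcal E)-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big)\ge\frac{q\delta^2}{4C}.$$
By (11) and (13), the prior mean of $\sum_xR_x(h)$ is at least
$$N\big(C^{-1}T\sqrt{r/m}-C\big).\tag{14}$$

**Step 3: Imitating the Prior with Rank $r$.** Divide each block into slots of length $\epsilon$. In each slot and each band, draw a fresh uniform vector $v\in\{\pm1\}^k$. Let $\varepsilon_{il}$ be the sign of row $i$ and group $l$ in that band and block, and put $u_i=\operatorname{sign}\sum_l\varepsilon_{il}v_l$. During the slot, give the shelves in row $i$ and group $l$ the demand
$$\tfrac12(1+u_i/4)(1+v_l/4)\in[1/4,1].$$
Each band has rank at most one, so the matrix has rank at most $r$.

Given the signs, $\mathbb Eu_i=\mathbb Ev_l=0$ and $\mathbb Eu_iv_l=32\delta\varepsilon_{il}$. The mean demand is thus $1/2+\delta\varepsilon_{il}$, as in Step 1. In one slot, the two models assign the same probabilities to no arrival and to a single arrival at each shelf, up to a total error $O(N^2\epsilon^2)$. A single arrival is uniform in the slot under both, and two or more arrivals have probability $O(N^2\epsilon^2)$. Slots are independent given the signs. The laws of all arrivals therefore differ by $O(TN^2\epsilon)$ in total variation, which tends to zero with $\epsilon$.

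It remains to pass to the limit. Let $\Psi$ be the conditional expectation, given the arrivals, of
$$\sum_x\big[w(U_x-hK_x)+cF_x-\rho S_x\big].$$
The policy does not know $M$, so $\Psi$ is the same function of the arrivals in both models. Wald's identity also holds given the arrivals. Together with $c\ge\rho h$, it shows that $\Psi+C(N+\#\text{arrivals})\ge0$.

The expectation of a nonnegative function is lower semicontinuous in total variation, and the mean number of arrivals is the same in both models. Hence $\liminf_{\epsilon\to0}\mathbb E\Psi$ is at least (14). For each $\epsilon$, the value $\mathbb E\Psi$ is an average of $\sum_xR_x(h)$ over finitely many deterministic paths of rank at most $r$. For small $\epsilon$, one of these paths satisfies the stated bound, after enlarging $C$. ∎

## Appendix E. Proof of Theorem 3

Run Algorithm 1 with the fixed threshold $h$, except that a sale now moves the clock from $a$ to $(a-\beta)_+$. Audits still reset it to zero. The linear delay equation for $f_\mu$ has a unique solution on $[0,h]$. Its derivative is Lipschitz and at least one. Use
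$$\Phi=\begin{cases}c_xf_1(a)/f_1(h)&\text{if up},\\w_x(f_\alpha(h)-f_\alpha(a))&\text{if down},\end{cases}\qquad g_x=\begin{cases}c_xf_1'(a)/f_1(h)&\text{if up},\\-w_xf_\alpha'(a)&\text{if down}.\end{cases}$$

Follow $w_x(U_x-f_\alpha(h)K_x)+c_x(F_x-S_x/f_1(h))+\Phi$ as in Lemma 1. It changes at rate $g_x\hat M_x$ between events. A customer at an up shelf changes it by
$$-\frac{c_x}{f_1(h)}\big[1+f_1(a)-f_1((a-\beta)_+)\big]=-g_x .$$
A customer at a down shelf changes it, in conditional expectation, by at most
$$w_x\big[1+\alpha\big(f_\alpha(a)-f_\alpha((a-\beta)_+)\big)\big]=-g_x .$$
Failures and threshold audits do not increase it, and any other audit adds at most $c_x$. So (2) holds, with $P$ counting those other audits.

The entries of $g$ are bounded, are Lipschitz in time between events, and are at most $-w_x$ on down shelves. Appendices A and B use no other property of $g$. This proves part (a).

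For part (b), audit the shelf at each marked sale, and count the sale in $X_j$ only if the shelf is found up. These audits do not enter $A_j$, $B_j$ or the correction, and they add at most $\lambda NT$ to $\mathbb EP$. The matrix $X_j$ again counts the marked customers at up shelves, so Appendix B applies unchanged. ∎
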